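# Deterministic Weighted Automata under Partial Observability Are Properly Learnable in Polynomial Time Exactly for Polynomial Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially-observable deterministic weighted automaton (PODWA) sums integer weights along a word and reveals only an interval containing the sum. Michaliszyn and Otop introduced this model as a target for active learning and, having found several obstacles, judged a polynomial-time learning algorithm unlikely. We determine when one exists. We give an algorithm that asks membership and equivalence queries and uses deterministic weighted automata as hypotheses. Its running time is polynomial in the number of states, the largest absolute weight, the alphabet size and the length of counterexamples. It works unchanged when the intervals are replaced by an arbitrary unknown function of the sum. Conversely, under every superpolynomial bound on the weights, a learner with PODWA hypotheses needs superpolynomially many queries or superpolynomially large hypotheses. This lower bound is unconditional. If pseudorandom generators of constant locality and polynomial stretch exist, then no other efficiently evaluable hypotheses give a polynomial-time learner for such weights.

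## 1 Introduction

Weighted automata describe quantitative properties of systems, such as the cost of an execution. They are hard to write by hand, so one would like to construct them by querying an expert. Classic learning algorithms expect the expert to give the exact value of every word. An expert may, however, only be able to say that an execution is cheap, acceptable or too expensive.

Michaliszyn and Otop [14] formalized this situation with partially-observable deterministic weighted automata (PODWA) and asked whether they can be learned in polynomial time. They showed that:

- equivalence of PODWA is coNP-complete in general and polynomial in the unary encoding,
- minimal PODWA are not unique and may need exponentially larger weights than the given automaton, and
- minimization by merging states is NP-complete even in the unary encoding.

They concluded that a learning algorithm would probably require both unary weights and a more rigid notion of equivalence.

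In this paper, we settle the question. Small weights are necessary, and they are also sufficient. The notion of equivalence does not have to be changed.

### 1.1 The framework

We work in Angluin's model [1]. The learner may ask for the observation of a word. It may also submit a hypothesis, which the teacher accepts or refutes with an arbitrary counterexample. A learner is *proper* if its hypotheses are deterministic weighted automata. Properness matters here, since the purpose of learning is to obtain a quantitative specification.

It is also the main difficulty. A weighted automaton cannot inspect its running sum, so it takes each transition regardless of that sum. Two states of the target may look alike for some sums and differ for others. Moreover, a hypothesis may identify them at a sum which the target never attains in one of them, and then no query can test the identification.

### 1.2 Results

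Let $n$ be the number of states of the target and let $W$ bound the absolute values of its weights. We show that:

- there is a proper learner running in time polynomial in $n$, $W$, the alphabet size and the length of counterexamples. It works for every observation function, which it need not know, and its number of equivalence queries does not depend on the length of counterexamples (Theorem 1);
- for large $n$ and $n^9\le W\le 2^{\sqrt n/8}$, every proper learner of PODWA needs at least $2^{\sqrt{\log n\log W}/12}$ queries or a hypothesis with that many states, already for two letters and two intervals (Theorem 2);
- if one observes whether the sum is zero, the corresponding lower bound is $\Omega(W)$, so the dependence on $W$ in Theorem 1 is optimal up to the exponent (Theorem 3);
- if pseudorandom generators of constant locality and polynomial stretch exist, then for every $e$ there is $c$ such that learning PODWA with $W=n^c$ takes more than $n^e$ steps, with any hypotheses that can be evaluated in polynomial time (Theorem 4).

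Together, these results give a dichotomy (Theorem 5): PODWA with weights bounded by $W(n)$ are properly learnable in polynomial time if and only if $W$ is bounded by a polynomial.

The algorithm does not conflict with the obstacles found in [14]. It neither minimizes nor merges states of the target, and its output may be polynomially larger than the target. The degrees of our polynomials are high, and we have not tried to optimize them.

### 1.3 Related work

Weighted automata over fields are learnable in polynomial time from exact values [5]. The recent SMT-based algorithm of [7] also uses exact values, while the algorithm of [10] uses comparisons between words. Our teacher provides neither.

The closest positive result is due to Mathew, Penelle and Sreejith [13], who learn deterministic one-counter automata in polynomial time from *minimal* counterexamples. One-counter automata simulate unary PODWA, so that algorithm identifies their languages. However, its hypotheses test and reset the counter, and hence they are not weighted automata. It also does not cover arbitrary observation functions, whose languages need not be context-free. We take from [13] the idea of trying all factors of an access word in search of one that can be pumped. Our analysis of counterexamples follows Rivest and Schapire [17].

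The unconditional lower bounds use an adversary argument in the tradition of approximate fingerprints [2] and certificates [9]. Pitt and Warmuth [16] let a finite automaton simulate a stronger device by repeating its input, which underlies the cryptographic hardness of learning automata without membership queries [12]. We use large weights to check the repetitions, and this makes membership queries harmless. Angluin and Kharitonov [3] proved hardness with membership queries for other models, such as nondeterministic automata. Daniely and Vardi [6] used local generators to prove hardness of learning from random examples.

## 2 Preliminaries

We write $\Sigma^+$ for the set of non-empty words over a finite alphabet $\Sigma$, and $w[i]$ for the $i$th letter of $w$. The set $\mathbb N$ contains $0$, and logarithms are binary.

*Automata.* A *deterministic weighted automaton* (DWA) $\mathcal A$ is a complete deterministic automaton over $\Sigma$ with an integer weight on each transition and no acceptance condition. The *value* $\mathcal A(w)$ is the sum of the weights along the run on $w$. We call $\mathcal A$ *$N$-bounded* if it has at most $N$ states and its weights lie in $[-N,N]$.

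*Configurations.* The *configuration* $\mathrm{conf}(w)$ is the pair consisting of the state reached on $w$ and the value $\mathcal A(w)$. We write $(q,v)+k$ for $(q,v+k)$. By determinism,

$$\mathrm{conf}(u)=\mathrm{conf}(v)+k\quad\text{implies}\quad \mathrm{conf}(uw)=\mathrm{conf}(vw)+k. \tag{1}$$

A word $y$ is a *loop of weight $g$ after $x$* if $\mathrm{conf}(xy)=\mathrm{conf}(x)+g$. This depends only on $y$ and the state reached on $x$. In that case $\mathrm{conf}(xy^{1+j}z)=\mathrm{conf}(xyz)+jg$ for all $j\in\mathbb N$ and all words $z$.

## 3 The learning framework

An *observation function* is any function $o$ from $\mathbb Z$ to some set. A *target* is a DWA $\mathcal A$ together with an observation function $o$. Its *language* is the function $f(w)=o(\mathcal A(w))$ on $\Sigma^+$.

A *PODWA* [14] is a pair $(\mathcal A,S)$, where $S$ is a partition of $\mathbb Z$ into finitely many intervals, numbered $0,\dots,s$ from left to right. Its observation function maps an integer to the number of its interval. The *size* of a PODWA is the length of its description with numbers in binary. In a *unary* PODWA, the weights and the interval ends are written in unary instead.

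A learner is a deterministic algorithm that knows $\Sigma$ and asks two kinds of queries:

1. a *membership query* $w\in\Sigma^+$, which returns $f(w)$;
2. an *equivalence query* with a hypothesis $h$, which returns "yes" if $h$ defines $f$, and otherwise any non-empty word on which $h$ and $f$ differ.

The learner finishes when it receives "yes". It runs in *polynomial time* if at every moment the time used is polynomial in the size of the target and the length of the longest counterexample received so far [1]. Polynomial bounds on the number of queries and on the size of hypotheses are understood in the same way.

A *proper* learner submits DWA $\mathcal B$, and such a hypothesis defines the function $w\mapsto o(\mathcal B(w))$. Thus, the teacher checks observational equivalence in the sense of [14]. Our lower bounds hold even if the learner knows $o$ and the bounds on the target. For PODWA, they also hold if the learner equips each hypothesis with intervals of its own choice. Corollary 1 is the upper bound for that variant.

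## 4 Active learning with small weights

The learner of this section uses the answers to membership queries only by comparing two of them for equality. We count such a comparison as one step.

**Theorem 1.** *There is a proper learner, which is given only $\Sigma$, with the following properties. Let $o$ be any observation function and let $\mathcal A$ be an $N$-bounded DWA.*

1. *The learner finishes after $O(|\Sigma|^2N^{28})$ equivalence queries.*
2. *Its hypotheses have $O(|\Sigma|N^{11})$ states and weights of absolute value $O(N^4)$.*
3. *It asks $O(1+\log m)$ membership queries for a counterexample of length $m$, and it runs in time polynomial in $N$, $|\Sigma|$ and the length of the longest counterexample so far.*

The idea is to change the running sum of the target by pumping loops. With no loop at hand, we cannot change it. One loop moves it in one direction, and two loops of opposite signs move it in both. The hypothesis has three corresponding layers. In each layer it identifies two words only up to a shift that the available loops can produce, so every use of an identification can be tested. When an access word gets long, it must contain a loop in a new direction, and we pass to the next layer. We do not know which factor is the loop, so we try all of them. As there are only three layers, the cost of this search is polynomial.

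The learner works in stages with $N=2,4,8,\dots$. We describe one stage, in which the target may or may not be $N$-bounded.

### 4.1 Rulers

A *ruler* is a function $\rho\colon K\to\Sigma^+$ together with an integer *step* $p$, where $1\le|p|\le N^2$. It has one of three *ranks*:

- rank 0: $K=\{0\}$ and $p=1$,
- rank 1: $K=p\mathbb N$,
- rank 2: $K=p\mathbb Z$.

The step may be negative. In all cases $K$ contains $0$ and is closed under addition. The *depth* of $\rho$ is $D=N|p|\le N^3$. The ruler is *exact* if in the target

$$\mathrm{conf}(\rho(k))=\mathrm{conf}(\rho(0))+k\quad\text{for all }k\in K.$$

Rulers of rank 0 are always exact.

**Example 1.** Let the target have one state, in which $a$ has weight $-1$ and $c$ has weight $1$. Then $\rho(j)=c^{1+j}$ is an exact ruler on $\mathbb N$. The word $\rho(k)c$ behaves as $\rho(k+1)$, and each instance of this statement can be put to the teacher. The statement that $\rho(k)a$ behaves as $\rho(k-1)$ has no meaning for $k=0$. To express it, we need a ruler on $\mathbb Z$, such as $\rho'(j)=c^{1+j}a$ and $\rho'(-j)=ca^{1+j}$ for $j\ge0$.

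*Extensions.* Let $u$ be a word of length $D$. An *extension of $\rho$ at $u$* is a ruler $\rho'$ of the next rank. It is given by a factorization $u=xyz$ with $y$ non-empty and by a guess of the weight of $y$.

- If $\rho$ has rank 0, we guess a weight $g$ with $1\le|g|\le N^2$. The ruler $\rho'$ has step $g$, and
$$\rho'(jg)=\rho(0)\,xy^{1+j}z\qquad(j\in\mathbb N).$$
- If $\rho$ has rank 1, we guess a weight $-ep$ with $1\le e\le N^2$. The ruler $\rho'$ has step $p$, and
$$\rho'(jp)=\rho(jp)\,u,\qquad \rho'(-jp)=\rho\big((e-1)jp\big)\,xy^{1+j}z\qquad(j\in\mathbb N).$$
- Rulers of rank 2 have no extensions.

There are at most $D^2$ factorizations. Hence, there are at most $2N^4$ extensions at $u$ for rank 0 and at most $N^8$ for rank 1. Whether or not the guess is correct, the domain $K'$ of $\rho'$ satisfies

$$K\subseteq K'\quad\text{and}\quad\rho'(k)=\rho(k)u\ \text{ for all }k\in K. \tag{2}$$

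From now on, we consider only the *initial* rulers $0\mapsto a$, for $a\in\Sigma$, and the rulers obtained from them by one or two extensions. For these, $\rho(k)$ is computable in time polynomial in $N$ and $|k|$. Moreover, $|\rho(0)u|\le1+N+2N^3\le3N^3$ whenever $|u|\le D$.

*Claims.* The learner makes two kinds of *claims* about a ruler $\rho$ and words $u,v$ of length at most $D$.

- A *label* is a pair $(u,c)$, where $c$ is an integer with $|c|\le3N^4$. It is *valid* if $f(\rho(k)u)=o(c+k)$ for all $k\in K$.
- A *shortcut* is a triple $(u,v,d)$, where $d\in K$ and $|d|\le2ND$. It is *valid* if $f(\rho(k)uw)=f(\rho(k+d)vw)$ for all $k\in K$ and $w\in\Sigma^*$.

There are at most $4N^2+1$ choices of $d$.

**Lemma 1.** *Let $\mathcal A$ be $N$-bounded, let $\rho$ be exact, and let $|u|,|v|\le D$.*

1. *The pair $(u,\mathcal A(\rho(0)u))$ is a valid label.*
2. *If $\mathrm{conf}(\rho(0)u)=\mathrm{conf}(\rho(0)v)+d$ with $d\in K$, then $(u,v,d)$ is a valid shortcut.*

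*Proof.* By exactness and (1), we have $\mathrm{conf}(\rho(k)u)=\mathrm{conf}(\rho(0)u)+k$ for $k\in K$, and likewise for $v$. Since $|\mathcal A(\rho(0)u)|\le3N^4$, this gives the first statement. For the second, we have $|d|\le N(|u|+|v|)\le2ND$ and

$$\mathrm{conf}(\rho(k)u)=\mathrm{conf}(\rho(0)v)+d+k=\mathrm{conf}(\rho(k+d)v).$$

Equal configurations remain equal after reading $w$. ∎

The next lemma shows that an exact ruler needs few access words, and that it can be extended wherever they get long. Let $M_0=3N^3$, $M_1=3N^5$ and $M_2=N^3$.

**Lemma 2.** *Let $\mathcal A$ be $N$-bounded and let $\rho$ be an exact ruler of rank $r$. Let $U=(u_0,u_1,\dots)$ be a list of words of length at most $D$ in which every word is preceded by all its proper prefixes. Assume that no shortcut $(u_j,u_i,d)$ with $i<j$ is valid. Then:*

1. *$U$ has at most $M_r$ elements;*
2. *$\rho$ has an exact extension at every word of $U$ of length $D$. In particular, there is no such word if $r=2$.*

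*Proof.* By Lemma 1 with $d=0$, the configurations $\mathrm{conf}(\rho(0)u_i)$ are pairwise distinct. Their values differ from $\mathcal A(\rho(0))$ by at most $ND$. So there are at most $N(2ND+1)\le3N^2D$ of them, which is at most $M_r$ for $r\le1$. For $r=2$, Lemma 1 shows that they remain distinct when the values are taken modulo $p$. So there are at most $N|p|\le M_2$ of them.

Now let $u\in U$ have length $D$. It has $D+1$ prefixes, while there are at most $N|p|=D$ pairs of a state and a residue modulo $p$. Hence $u=xyz$, where $y$ is a non-empty loop after $\rho(0)x$ whose weight $g$ is divisible by $p$. We have $|g|\le ND=N^2|p|$. If $g\in K$, then $(xy,x,g)$ is a valid shortcut by Lemma 1, contrary to the assumption. Thus $g\notin K$, which excludes $r=2$.

If $r=0$, then $1\le|g|\le N^2$, and the extension given by $x,y,z,g$ is exact.

If $r=1$, then $g=-ep$ with $1\le e\le N^2$. Let $\rho'$ be the extension given by $x,y,z,e$. It is exact on $p\mathbb N$ by (1) and (2). All the words $\rho(k)x$ lead to the same state, so $y$ is a loop of weight $-ep$ after each of them. Therefore

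$$\mathrm{conf}(\rho'(-jp))=\mathrm{conf}(\rho(0)u)+(e-1)jp-jep=\mathrm{conf}(\rho'(0))-jp,$$

and $\rho'$ is exact. ∎

### 4.2 Hypotheses

The learner maintains a forest of *modules*. A module has a ruler $\rho$ and a prefix-closed list $U$ of words of length at most $D$, which initially contains only the empty word $\epsilon$. Words of $U$ of length $D$ are *leaves*, and the others are *inner*. The module also stores:

- for each inner word $u$, a current label $(u,c_u)$;
- for each inner word $u$ and letter $a$ with $ua\notin U$, a current shortcut $(ua,v,d)$ with $v\in U$;
- for each leaf $u$, a *child* module whose ruler is an extension of $\rho$ at $u$;
- the claims refuted so far and the extensions tried so far.

When an inner word $u$ enters $U$, it gets the label $(u,0)$ and the shortcuts $(ua,\epsilon,0)$. When a leaf enters $U$, it gets a fresh child for the first extension in some fixed order. A stage begins with one fresh module $\mu_a$ for each initial ruler $0\mapsto a$. These modules are the roots of the forest.

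The forest defines a DWA $\mathcal B$. Its states are an initial state $\iota$ and the pairs $(\mu,u)$, where $u$ is an inner word of the module $\mu$. If $u$ is a leaf with child $\mu'$, we treat $(\mu,u)$ as another name for $(\mu',\epsilon)$. Each transition has a *shift*. On a letter $a$:

- $\iota$ moves to $(\mu_a,\epsilon)$ with shift $0$;
- if $u$ is inner and $ua\in U$, then $(\mu,u)$ moves to $(\mu,ua)$ with shift $0$;
- if $u$ is inner and $ua\notin U$, then $(\mu,u)$ moves to $(\mu,v)$ with shift $d$, where $(ua,v,d)$ is the current shortcut.

Let $c(\iota)=0$, and let $c(\mu,u)=c_u$ for inner $u$. A transition from $q$ to $q'$ with shift $d$ has weight $d+c(q')-c(q)$. Hence, if the run on $w$ ends in $(\mu,u)$ with total shift $k$, then

$$\mathcal B(w)=c_u+k. \tag{3}$$

Whenever a run is in a module with ruler $\rho\colon K\to\Sigma^+$, its total shift $k$ belongs to $K$. Indeed, the shifts of that module lie in $K$, the set $K$ is closed under addition, and the domain grows when the run enters a child. We can therefore define the *representative* of a run that ends in $(\mu,u)$ as the word $\rho(k)u$. By (2), the two names of a leaf give the same representative.

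**Lemma 3.** *Given a counterexample $w=a_1\dots a_m$ to $\mathcal B$, one can find an invalid current claim in polynomial time with $O(1+\log m)$ membership queries.*

*Proof.* For $1\le i\le m$, let $w_i$ be the representative of the run on $a_1\dots a_i$, and let $b_i=f(w_ia_{i+1}\dots a_m)$. Total shifts are at most $2N^4m$ in absolute value, so these words have polynomial length. Since $w_1=a_1$, we have $b_1=f(w)$.

Suppose that $b_m=b_1$, and let the run on $w$ end in $(\mu,u)$ with total shift $k$. By (3),

$$f(\rho(k)u)=b_m=f(w)\ne o(\mathcal B(w))=o(c_u+k).$$

So the label $(u,c_u)$ is invalid. Note that we did not have to evaluate $o$.

Otherwise, binary search finds $i$ with $b_i\ne b_{i+1}$. Let the run be in $(\mu,u)$ with total shift $k$ after $i$ letters. If $ua_{i+1}\in U$, then $w_{i+1}=w_ia_{i+1}$ and $b_i=b_{i+1}$, which is impossible. So the run uses a shortcut $(ua_{i+1},v,d)$. Then $w_i=\rho(k)u$ and $w_{i+1}=\rho(k+d)v$, and the suffix $a_{i+2}\dots a_m$ shows that this shortcut is invalid. ∎

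### 4.3 The algorithm

The learner repeatedly submits $\mathcal B$. On a counterexample, it marks the claim found by Lemma 3 as refuted and updates the module containing it, of rank $r$, as follows.

1. A refuted label of $u$ is replaced by a label of $u$ that has not been refuted. If there is none, the module *fails*.
2. A refuted shortcut for $ua$ is replaced by a shortcut $(ua,v,d)$ with $v\in U$ that has not been refuted. If there is none, $ua$ is appended to $U$. The module fails if $U$ now has more than $M_r$ words, or if $r=2$ and $ua$ is a leaf.
3. A module that fails is deleted with its descendants. Its parent replaces it by a fresh module for the next extension at the same leaf. If all these extensions have been tried, the parent fails. If a root fails, the stage ends and $N$ is doubled.

**Lemma 4.** *If $\mathcal A$ is $N$-bounded, then a module with an exact ruler never fails.*

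*Proof.* We use downward induction on the rank. Only invalid claims are refuted, so by Lemma 1 the module never runs out of labels.

A word is appended to $U$ only when all shortcuts from it to earlier words have been refuted. So $U$, including the new word, satisfies the assumptions of Lemma 2. Hence, the module does not fail in Step 2.

By Lemma 2 again, there is an exact extension at each leaf. A child with this extension never fails, by the induction hypothesis. Hence, the module never runs out of extensions. ∎

**Lemma 5.** *For every target, a stage processes $O(|\Sigma|^2N^{28})$ counterexamples.*

*Proof.* Each counterexample refutes a claim, and no module has the same claim refuted twice. During its lifetime, a module of rank $r$ uses at most

$$M_r(6N^4+1)+M_r^2|\Sigma|(4N^2+1)$$

claims. Let $T_r$ be the largest possible number of refutations in such a module and in all the descendants it ever has. Multiplying the number of leaves by the number of extensions at a leaf, we get

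$$\begin{aligned}
T_2&=O(|\Sigma|N^8),\\
T_1&\le O(|\Sigma|N^{12})+M_1\cdot N^8\cdot T_2=O(|\Sigma|N^{21}),\\
T_0&\le O(|\Sigma|N^{8})+M_0\cdot2N^4\cdot T_1=O(|\Sigma|N^{28}).
\end{aligned}$$

There are $|\Sigma|$ roots. ∎

*Proof of Theorem 1.* Initial rulers are exact. By Lemma 4, no root fails in the first stage whose parameter $N$ makes the target $N$-bounded. By Lemma 5, the learner receives "yes" in that stage at the latest. The parameter of this stage is at most twice the bound in the theorem, and the bounds of Lemma 5 form a geometric series over the stages.

Every hypothesis has at most $1+|\Sigma|(M_0+M_0M_1+M_0M_1M_2)=O(|\Sigma|N^{11})$ states, and its weights are at most $8N^4$ in absolute value. The remaining bounds follow from Lemma 3, as each update takes polynomial time. ∎

Theorem 1 puts no restriction on the intervals, because the teacher applies them to the hypothesis. For unary PODWA, the learner can also supply the intervals itself.

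**Corollary 1.** *Given only $\Sigma$ and the number of intervals, unary PODWA are learnable in polynomial time with unary PODWA as hypotheses.*

*Proof.* Let the target $(\mathcal A,S)$ have $n$ states, weights in $[-W,W]$ and $s+1\ge2$ intervals, whose finite ends lie in $[-T,T]$. Let $S'$ consist of $(-\infty,0]$, $\{1\}$, …, $\{s-1\}$, $[s,\infty)$, and let $o$ and $o'$ be the observation functions of $S$ and $S'$.

Write an integer as $v=(2T+1)h+t$ with $|t|\le T$, and put $\psi(v)=(s+1)h+o(t)$. The three cases $h<0$, $h=0$ and $h>0$ show that $o'(\psi(v))=o(v)$.

The difference $\psi(v+g)-\psi(v)$ depends only on $t$ and $g$. So a DWA $\mathcal A'$ that stores $t$ in its state computes $\psi(\mathcal A(w))$ on non-empty words. With a fresh initial state, it has $n(2T+1)+1$ states and weights of absolute value at most $(s+1)(W+1)$.

The PODWA $(\mathcal A',S')$ has the same language as the target. We run the learner of Theorem 1 and submit each hypothesis $\mathcal B$ as $(\mathcal B,S')$. ∎

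## 5 Large weights

We now show that superpolynomial weights make learning infeasible. The large weights check a linear equation on the input, and the states compute an additional bit. This bit can be observed only on the solutions of the equation.

Throughout this section, $\Sigma=\{0,1\}$. A *program* $P$ of length $L$ and width $h$ is a layered deterministic automaton with at most $h$ states in each layer. It reads $z\in\{0,1\}^L$ and outputs a bit $P(z)$.

Let $\ell(z)=\sum_i\ell_iz[i]$ be a linear form with integer coefficients in $[-C,C]$. The DWA $\mathcal A[\ell,P]$ simulates $P$, adds $2\ell_iz[i]$ at the $i$th letter, and also adds $P(z)$ at the $L$th letter. Then it stays in a sink with weights $0$. It has at most $hL+1$ states and weights of absolute value at most $2C+1$, and

$$\mathcal A[\ell,P](zw)=2\ell(z)+P(z)\qquad\text{for }|z|=L.$$

Its values on words shorter than $L$ do not depend on $P$. With the intervals $S_2=\{(-\infty,0],[1,\infty)\}$, the observation of $zw$ is $P(z)$ if $\ell(z)=0$. Otherwise, it is determined by the sign of $\ell(z)$.

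### 5.1 Proper learning

We say that a set of targets *forces cost $T$ at length $L$* if the following holds. For every proper learner, there are a target in the set and a teacher such that the learner asks its $T$th query or submits a hypothesis with at least $T$ states, while all counterexamples so far have length $L$. The computing time of the learner is not restricted.

**Lemma 6.** *Let $T$ be a positive integer and let $F$ be a function on $\Sigma^+$. Suppose that there is a probability distribution on a set of targets such that:*

1. *for each word $w$, the language of a random target differs from $F$ on $w$ with probability at most $1/T$;*
2. *each hypothesis with fewer than $T$ states differs from $F$ on some word of length $L$.*

*Then this set forces cost $T$ at length $L$.*

*Proof.* Answer membership queries according to $F$, and answer equivalence queries with the words from the second condition. Stop after $T-1$ queries, or earlier if a hypothesis has at least $T$ states. Each answer involves one word. By the union bound, some target agrees with $F$ on all these words. For that target all the answers are correct, and none of them is "yes". ∎

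We apply the lemma with a function $F$ that compares two long strings. A random target compares only their fingerprints. The linear equation guarantees that, whenever the outcome is visible, the strings are equal or differ in many blocks.

**Theorem 2.** *Let $n$ be sufficiently large and let $n^9\le W\le2^{\sqrt n/8}$. The PODWA with intervals $S_2$, at most $n$ states and weights in $[-W,W]$ force cost at least $2^{\sqrt{\log n\log W}/12}$ at some length $L\le n$.*

*Proof.* Let

$$t=\left\lfloor\tfrac12\log n\right\rfloor,\qquad r=\left\lfloor\sqrt{\tfrac{\log W}{17t}}\right\rfloor\ge1,\qquad b=8tr,\qquad C=4^{rb},\qquad T=2^{tr}.$$

We split vectors $x$ of length $4rb$ into blocks $x^1,\dots,x^{4r}$ of length $b$. For $x,y\in\{0,1\}^{4rb}$, let

$$\langle x,y\rangle=x^1y^1x^2y^2\cdots x^{4r}y^{4r}.$$

Every word of length $L=8rb$ has this form.

*The equation.* There is a linear form $\varphi$ with coefficients in $\{1,\dots,C\}$ such that $\varphi(v)\ne0$ for every non-zero $v\in\{-1,0,1\}^{4rb}$ with at most $r$ non-zero blocks. This is the Gilbert–Varshamov argument. The number of such $v$ is at most $2^{4r}3^{rb}$, which is less than $C$ for $b\ge10$. A form with uniformly random coefficients vanishes on each of them with probability at most $1/C$. We fix such a form $\varphi$ and put $\ell(\langle x,y\rangle)=\varphi(x)-\varphi(y)$.

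*The targets.* Choose independent uniform matrices $R_1,\dots,R_{4r}\in\mathbb F_2^{t\times b}$. The program $P_R$ outputs $1$ if and only if $R_jx^j=R_jy^j$ for all $j$. It needs a register of $t$ bits and a flag, so its width is $2^{t+1}$. The random target is $(\mathcal A[\ell,P_R],S_2)$. Its number of states is at most

$$64tr^2\cdot2^{t+1}+1\le129\,tr^22^t\le\tfrac{129}{17}\sqrt n\,\log W\le n.$$

This also shows that $L\le n$. Its weights are at most $2C+1\le2^{17tr^2}\le W$ in absolute value.

Let $F$ be the language of $(\mathcal A[\ell,P_=],S_2)$, where $P_=$ is a program, of any width, that outputs $1$ if and only if $x=y$. We check the two conditions of Lemma 6.

*The first condition.* A target can differ from $F$ only on a word with a prefix $\langle x,y\rangle$ such that $\varphi(x)=\varphi(y)$ and $x\ne y$. By the choice of $\varphi$, more than $r$ blocks of $x$ and $y$ then differ. Each of them passes its test with probability $2^{-t}$, independently of the others. So the probability of a difference is at most $2^{-tr}=1/T$.

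*The second condition.* Let a hypothesis have a DWA $\mathcal B$ with fewer than $T=2^{b/8}$ states. The *signature* of $x$ consists of $\varphi(x)$ and the states of $\mathcal B$ at the ends of the $8r$ blocks of $\langle x,x\rangle$. The form $\varphi$ takes at most $4rbC+1\le2^{3rb}$ values on $\{0,1\}^{4rb}$. So there are fewer than $2^{3rb}T^{8r}=2^{4rb}$ signatures, and two distinct vectors $x,y$ have the same one.

The runs on $\langle x,x\rangle$, $\langle y,y\rangle$, $\langle x,y\rangle$ and $\langle y,x\rangle$ then agree at the ends of all blocks. Summing the weights block by block gives

$$\mathcal B(\langle x,x\rangle)+\mathcal B(\langle y,y\rangle)=\mathcal B(\langle x,y\rangle)+\mathcal B(\langle y,x\rangle).$$

Since $\varphi(x)=\varphi(y)$, the function $F$ is $1$ on both words on the left and $0$ on both words on the right. Whatever intervals the hypothesis uses, every value in interval $1$ exceeds every value in interval $0$. So the hypothesis differs from $F$ on one of the four words.

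Lemma 6 gives cost $T$. Finally, for large $n$ we have $t\ge\frac{17}{36}\log n$, and hence

$$tr\ge\tfrac12\sqrt{\tfrac{t\log W}{17}}\ge\tfrac1{12}\sqrt{\log n\log W}.\qquad∎$$

If the observation does not reveal the sign of the value, the equation itself can be random. This gives a bound linear in $W$.

**Theorem 3.** *Let $o$ tell only whether its argument is $0$. For every $r\ge1$, the DWA with $O(r^3)$ states and weights in $[-2^{r+2},2^{r+2}]$, observed through $o$, force cost $2^r$ at length $O(r^3)$.*

*Proof.* Let $b=2r^2+1$ and $L=2br$. Write $z\in\{0,1\}^L$ as $x^1y^1\cdots x^ry^r$ with blocks of length $b$. Choose independent uniform $\alpha_i\in\{1,\dots,2^r\}$ and $\beta_j\in\mathbb F_2^b$, and put

$$\ell(z)=\sum_{i\le L-2b}\alpha_i\,(z[i]-z[i+2b]).$$

Let $P(z)=1$ if and only if $\beta_j\cdot x^j=\beta_j\cdot y^j$ for all $j$. This program has width $4$. The target is $\mathcal A[\ell,P]$ with $1$ added at the first letter and subtracted at the $L$th letter. Non-empty words shorter than $L$ have odd values. A word $zw$ has value $0$ exactly when $\ell(z)=P(z)=0$.

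Let $F$ report zero exactly on the words with a prefix $(xy)^r$, where $x,y\in\{0,1\}^b$ and $x\ne y$. There are three cases for $z$.

- If $z$ is not of the form $(xy)^r$, then $\ell(z)=0$ with probability at most $2^{-r}$.
- If $z=(xy)^r$ with $x\ne y$, then $\ell(z)=0$, and $P(z)=1$ with probability $2^{-r}$.
- If $z=(xx)^r$, then its value is always $1$.

So the first condition of Lemma 6 holds with $T=2^r$.

Let $\mathcal B$ have fewer than $2^r$ states. There are fewer than $2^{2r^2}=2^{b-1}$ sequences of $2r$ states. So for three distinct $x_1,x_2,x_3$, the runs on $(x_ix_i)^r$ agree at the ends of all blocks. It follows that $\mathcal B((x_ix_j)^r)=\gamma_i+\gamma'_j$ for some integers $\gamma_i,\gamma'_j$. If $\mathcal B$ agrees with $F$ on these words for all $i\ne j$, then

$$\gamma_1+\gamma'_1=(\gamma_1+\gamma'_2)+(\gamma_3+\gamma'_1)-(\gamma_3+\gamma'_2)=0.$$

Then $\mathcal B$ differs from $F$ on $(x_1x_1)^r$, which gives the second condition. ∎

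### 5.2 Arbitrary hypotheses

Theorem 2 leaves open whether a richer class of hypotheses helps. We now allow any hypotheses that can be evaluated on a word in polynomial time. We use the following standard assumption (see, e.g., [11]).

**Assumption 1.** There are constants $\tau\in(0,1]$ and $\kappa$, and functions $G\colon\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, one for each $\lambda$, such that each output bit depends on at most $\kappa$ input bits. Moreover, no family of polynomial-size circuits distinguishes $G(\sigma)$, for uniform $\sigma$, from a uniform string with non-negligible advantage.

**Theorem 4.** *Under Assumption 1, for every $e$ there is $c$ such that the following holds for every learner whose hypotheses can be evaluated in polynomial time, and all sufficiently large $n$. For some PODWA with intervals $S_2$, at most $n$ states and weights in $[-n^c,n^c]$, and for some teacher, the learner has not finished after $n^e$ steps, and all counterexamples until then have length at most $n$.*

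*Proof.* Fix an integer $d>3(e+2)/\tau$. Let

$$r=\kappa^d,\qquad c=rd,\qquad\lambda=\lfloor n^{1/3}\rfloor,\qquad t=\lfloor\tau\log\lambda\rfloor,\qquad b=td,\qquad L=rb.$$

For large $n$, we have $L\le n$ and $n^{e+2}\le2^b\le n^d$.

*A pseudorandom table.* We use the tree construction of [8]. Split the first $\lambda2^t$ bits of $G(\sigma)$ into strings $G_y(\sigma)\in\{0,1\}^\lambda$ indexed by $y\in\{0,1\}^t$. For $x=x_1\dots x_d$ with $x_i\in\{0,1\}^t$, put

$$\sigma_d=\sigma,\qquad\sigma_{i-1}=G_{x_i}(\sigma_i),\qquad g_\sigma(x)=\sigma_0[1].$$

The whole table of $g_\sigma$ is computed by a tree of polynomially many applications of $G$. Replace their outputs by uniform strings, one application at a time, starting at the root. At each step the input of the application is uniform and is used nowhere else, so the step is indistinguishable by Assumption 1. Hence, polynomial-size circuits cannot distinguish the table of $g_\sigma$ from a uniform table.

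*The targets.* The bit $\sigma_{i-1}[j]$ is a Boolean function of $\kappa$ bits of $\sigma_i$. This function and the positions of these bits are determined by $j$ and $x_i$. Unfolding the definition expresses $g_\sigma(x)$ by a complete $\kappa$-ary formula of depth $d$, whose $r$ leaves are bits of $\sigma$.

In one pass over $x_1\dots x_d$, a program can follow one path from the root to a leaf. It stores the current position $j$ and the bits of the current block. It records the functions it meets and the bit of $\sigma$ at the leaf, where $\sigma$ is built into its transitions. After $r$ passes, one for each leaf, these records determine $g_\sigma(x)$. They take a constant number of bits. So there is a program $P_\sigma$ of length $L$ and width $O(\lambda2^t)=O(\lambda^2)$ with $P_\sigma(x^r)=g_\sigma(x)$, where $x^r$ denotes $r$ copies of $x$.

The form

$$\ell(z)=\sum_{i\le L-b}2^i\,(z[i]-z[i+b])$$

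vanishes exactly on the words $x^r$. The target $(\mathcal A[\ell,P_\sigma],S_2)$ has $O(\lambda^2\log\lambda)\le n$ states. Its weights are at most $2^{L+1}+1\le3\lambda^{c}\le n^c$ in absolute value. Its observation of $x^rw$ is $g_\sigma(x)$. All its other observations are independent of $\sigma$ and computable in polynomial time.

*The distinguisher.* Given a table $g\colon\{0,1\}^b\to\{0,1\}$, we simulate the learner for $n^e$ steps. We answer membership queries as above, with $g$ in place of $g_\sigma$. On an equivalence query, we evaluate the hypothesis on all words $x^r$. If it agrees with $g$ on all of them, we *accept*. Otherwise, we return the first word on which it disagrees. If the time runs out, we reject. This is a circuit of polynomial size.

An accepted table is determined by the last hypothesis, and hence by the answers given before it. There are at most $n^e$ answers, each of at most $n$ bits. So at most $2^{O(n^{e+1})}$ of the $2^{2^b}$ tables are accepted, and a uniform table is accepted with probability tending to $0$.

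By pseudorandomness, for all sufficiently large $n$ some table $g_\sigma$ is rejected. For this $\sigma$, the simulation is a correct interaction with a teacher for the target. It lasts $n^e$ steps, and every equivalence query in it gets a counterexample of length $L$. ∎

**Remark 1.** For unrestricted binary weights, Assumption 1 can be replaced by the existence of pseudorandom functions $g_\sigma\colon\{0,1\}^\lambda\to\{0,1\}$ in $\mathrm{NC}^1$. These exist under the decisional Diffie–Hellman assumption [15]. Such a function has a polynomial-size branching program [4], which our programs simulate on $x^r$, for polynomial $r$, with one step per pass. The resulting PODWA has polynomial size. The distinguisher has oracle access to $g$ and tests each hypothesis on $\lambda$ fresh random words $x^r$. It accepts if the hypothesis passes, and returns a counterexample otherwise. With a polynomial-time learner, it always accepts $g_\sigma$ within the learner's time bound. It accepts a random function within this bound with negligible probability.

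### 5.3 The dichotomy

For a function $W\colon\mathbb N\to\mathbb N$, let $\mathcal C_W$ be the class of PODWA whose weights lie in $[-W(n),W(n)]$, where $n$ is the number of states.

**Theorem 5.** *The following conditions are equivalent:*

1. *$W$ is bounded by a polynomial;*
2. *$\mathcal C_W$ is properly learnable in polynomial time;*
3. *$\mathcal C_W$ is properly learnable with polynomially many queries and hypotheses of polynomial size, with no bound on the running time.*

*Under Assumption 1, they are also equivalent to:*

4. *$\mathcal C_W$ is learnable in polynomial time, given the intervals, with some class of hypotheses that can be evaluated in polynomial time.*

*Proof.* Condition 1 implies condition 2 by Theorem 1, and condition 2 implies conditions 3 and 4.

Suppose that $W$ is not bounded by a polynomial. Then for every $c$ there are infinitely many $n$ with $W(n)\ge n^c$. For such $n$, consider the targets of Theorems 2 and 4 with weights in $[-n^c,n^c]$. After padding to exactly $n$ states with unreachable states, they belong to $\mathcal C_W$. Their size is $O(cn\log n)$, and the counterexamples have length at most $n$.

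Thus, on these targets, the polynomial bound of a learner as in condition 3 or 4 is below $n^e$ for large $n$, where $e$ does not depend on $c$. Theorem 2 gives cost at least $n^{\sqrt c/12}$ for $c\ge9$, which contradicts condition 3 when $c>144e^2$. Under Assumption 1, Theorem 4 provides a value of $c$ that contradicts condition 4. ∎

## 6 Conclusions

For polynomially bounded weights, partial observability is no obstacle to polynomial-time learning of deterministic weighted automata, whatever is observed about the value. For superpolynomial weights, proper learning is infeasible already when the teacher reports whether the value is positive. Under a standard cryptographic assumption, other efficiently evaluable hypotheses do not help.

Two questions remain. For interval observations and weights $n^c$, our bounds on the cost of proper learning are $n^{\Omega(\sqrt c)}$ and $n^{O(c)}$, and we do not know the true exponent. Second, the algorithm needs only three layers because the sum can move in only two directions. We do not know whether proper learning remains polynomial when the observation is an arbitrary function of two sums.
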